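# Exact Worst-Case Imitation Error of Test-Time-Only Safety Layers

Claude

*Autonomous unpublished manuscript*

## Abstract

A safety layer can be included while an imitation policy is trained, or attached afterwards. For the second option, with total variation training error $\varepsilon$ and horizon $T$, Geiger and Straehle (2022) placed the worst-case imitation error between order $\min\{\varepsilon T^2,T\}$ and $4\varepsilon T^2/\nu$, where $\nu$ is the demonstrator's smallest positive state mass. We determine the worst case exactly, on general spaces, for every $f$-divergence, and for possibly unsafe demonstrators. For total variation and a safe demonstrator it is $\min\{\varepsilon T^2,T\}$. For the Jensen–Shannon divergence we obtain a closed form, which shows that attaching the layer late costs nothing in the worst case up to a threshold $\varepsilon\sim(\ln2)^2/(8T^2)$. We also find the minimax rates over all learners with $N$ demonstrations in the tabular case. They are $T\sqrt{|S||A|/N}$ with the layer in training and $T\sqrt{|S||A|/N}+|S|T^2/N$ without it, both capped at $T$. Behavior cloning attains the second rate. Its analysis also removes the factor $\log N$ from the stochastic-expert bound of Rajaraman et al. (2020).

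## 1 Introduction and Related Work

In imitation learning (IL), a policy can be made safe by a final layer that overrides dangerous actions. Evaluating this layer can be expensive, so it matters how much *imitation performance* is lost by leaving it out of training.

**The quadratic error theorem and its limitations.** Generative adversarial imitation learning (GAIL; Ho and Ermon, 2016) matches time-averaged state-action distributions, which gives an error linear in the horizon (Xu et al., 2020). Geiger and Straehle (2022, Thm. 1) showed that a test-time-only safety layer can destroy this property. They consider finite spaces, a safe demonstrator and total variation error $\varepsilon$. Under a support condition, they bound the error by $4\varepsilon T^2\|c\|_\infty/\nu$. They also construct an imitator with error of order $\min\{\varepsilon T^2,T\}\|c\|_\infty$. This leaves three gaps:

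1. The bounds differ by a factor $1/\nu$, which is at least the number of states the demonstrator visits and can be arbitrarily large.
2. GAIL minimizes the Jensen–Shannon (JS) divergence. The authors expect a version of their theorem for JS, but do not give one.
3. The lower bound concerns one chosen imitator, so a better learner might avoid it.

**Ideas we build on.** Coupling a policy with its shielded version until the first intervention is used in safe reinforcement learning by Wagener et al. (2021). Sharp inequalities between divergences, attained on a few points, were developed by Gilardoni (2006), Harremoës and Vajda (2011) and Sason (2015). Our finite-sample analysis adapts the rare-state construction of Rajaraman et al. (2020), and the "fictitious estimator" of Xie et al. (2019) and Yin and Wang (2020). The guarantees for that estimator involve a minimum visitation mass, which we have to avoid.

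**Other theoretical guarantees.** Quadratic compounding for behavior cloning (BC) goes back to Ross and Bagnell (2010). For stationary policies and a safe demonstrator, the total variation form of their reduction (Rajaraman et al., 2020) and a triangle inequality already give $2\varepsilon T^2$. So removing $\nu$ is not by itself our contribution. Lobel and Parr (2024) find exact constants in the simulation lemma, which concerns transition errors.

For tabular BC with a stochastic demonstrator, Rajaraman et al. (2020) bound the expected suboptimality by $O(|S|T^2\log N/N)$, against a lower bound of order $|S|T^2/N$. The general bound of Foster et al. (2024) has worst-case order $T\sqrt{|S||A|T/N}$ on this class, up to logarithms. Oh et al. (2025) and Cao and Borrelli (2026) study training with a safety mechanism. We know of no earlier exact or minimax description of the loss from omitting it.

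**Main contributions and paper structure.**

- We give the *exact* worst-case error for total variation (Thm. 1) and for every $f$-divergence (Thm. 2). We need no finiteness, support or minimum-mass condition, and the demonstrator may be unsafe.
- We characterize the divergences for which late attachment is *harmless* at small error (Cor. 1), and solve the JS case in closed form (Thm. 3).
- We determine the *minimax rates over all learners*, with and without the layer (Thm. 4), and close the logarithmic gap for BC (Prop. 1).

All proofs are in Appendix A.

## 2 Setting and Problem Formulation

**Setting and definitions.**

- An *environment* consists of standard Borel spaces $S$ and $A$, a horizon $T\ge2$, an initial distribution and transition kernels. Policies may depend on the stage and the history.
- For a policy $\pi$, let $\rho_t^\pi$ be the law of $(s_t,a_t)$, and let $\rho^\pi=\frac1T\sum_t\rho_t^\pi$.
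- A *cost* is a measurable $c:S\times A\to[0,1]$, with total $v^\pi=T\int c\,d\rho^\pi$. For other bounded costs, multiply all errors by $\sup c-\inf c$.
- A *safety layer* consists of measurable maps $g_t:S\times A\to A$ and a measurable *blocked set* $B$, such that $g_t(s,a)=a$ for $(s,a)\notin B$. The policy $g\circ\pi$ draws $a$ from $\pi$, given the executed history, and executes $g_t(s_t,a)$.
- The superscripts $D$, $U$, $O$ and $I$ denote the demonstrator, the imitator trained without the layer, the *test-time-only* imitator $\pi^O=g\circ\pi^U$, and the *end-to-end* imitator trained with the layer.
- Let $f:(0,\infty)\to[0,\infty)$ be convex and vanish exactly at $1$. Put $f(0)=f(0+)$ and $\kappa=\lim_{u\to\infty}f(u)/u\in(0,\infty]$. For distributions $P,Q$ with densities $p,q$, let
$$D_f(P,Q)=\int_{p>0}p\,f(q/p)+\kappa\,Q(p=0).$$
Examples are the total variation distance $D_{\rm TV}$, and $D_{\rm JS}(P,Q)=\frac12{\rm KL}(P\|\frac{P+Q}2)+\frac12{\rm KL}(Q\|\frac{P+Q}2)$.

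We call an instance *basic* if it is finite and time-homogeneous, its policies are stationary Markov, and its cost depends only on the state. The symbol $\asymp$ means equality up to universal constant factors.

**Goal formulation.** For $\varepsilon,\eta\ge0$, we want to compute
$$W_f^O(\varepsilon,\eta)=\sup\{|v^O-v^D| : D_f(\rho^D,\rho^U)\le\varepsilon,\ \rho^D(B)\le\eta\},$$
where the supremum is over environments, policies, layers and costs. We write $W_f^O(\varepsilon)$ when $\eta=0$. This case covers the setting of Geiger and Straehle, by taking $B=\{(s,a):\pi^D(a|s)=0\}$.

The benchmark is $W_f^I(\varepsilon)$, the supremum of $|v^I-v^D|$ subject to $D_f(\rho^D,\rho^I)\le\varepsilon$.

## 3 Exact Analysis of Test-Time-Only Safety Layers

We first record the benchmark.

**Remark 1 (Linear error of end-to-end training).** We have $W_f^I(\varepsilon)=T\alpha_f(\varepsilon)$, where
$$\alpha_f(\varepsilon)=\sup\{D_{\rm TV}(P,Q):D_f(P,Q)\le\varepsilon\}.$$
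The upper bound is immediate. For the lower bound, take one state, the identity layer, and i.i.d. actions from $P$ or $Q$. The same example gives $W_f^O\ge W_f^I$.

### 3.1 Total Variation, with Safe or Unsafe Demonstrators

**Theorem 1 (Exact quadratic error).** $W^O_{\rm TV}(\varepsilon,\eta)=\min\{(\varepsilon+\eta)T^2,T\}$. More precisely:

**Lower bound.** A three-state environment with stationary policies and a zero-cost demonstrator attains this value. A basic instance attains $1-1/T$ times this value.

**Upper bound.** Every instance with $D_{\rm TV}(\rho^D,\rho^U)\le\varepsilon$ and $\rho^D(B)\le\eta$ satisfies
$$|v^O-v^D|\le\min\{(\varepsilon+\eta)T^2,T\}.$$

### 3.2 General Divergences, and When Late Attachment Is Harmless

For any divergence, the problem reduces to distributions on three points. The third point represents the blocked set.

**Theorem 2 (Exact error for every $f$-divergence).** For probability vectors $p,q\in\mathbb R^3$, let
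$$G(p,q)=p_1+p_3-\big(q_1-(T-1)q_3\big)_+ .$$
Then
$$W_f^O(\varepsilon,\eta)=T\sup\{G(p,q):D_f(p,q)\le\varepsilon,\ p_3\le\eta\}.$$
For $\eta=0$, restricting to basic instances lowers the worst case by a factor of at most $6$.

**Corollary 1 (Trichotomy).** Let $\eta=0$.

- **(a)** If $\kappa=\infty$, then $W_f^O(\varepsilon)=W_f^I(\varepsilon)$ for all $\varepsilon$.
- **(b)** If $\kappa<\infty$ and $f$ is differentiable at $1$, then $W_f^O(\varepsilon)=W_f^I(\varepsilon)$ for all $\varepsilon$ below a positive threshold depending on $f$ and $T$.
- **(c)** Otherwise, $W_f^O(\varepsilon)\ge c_fT\,W_f^I(\varepsilon)$ for all sufficiently small $\varepsilon$, where $c_f>0$ depends only on $f$.

So the factor $T$ at arbitrarily small training error is caused by the kink of total variation at $1$. The JS divergence falls under (b), and we can compute its whole curve. Define
$$j(u)=\tfrac12\big[(1+u)\ln(1+u)+(1-u)\ln(1-u)\big],$$
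$$\phi(b)=D_{\rm JS}\big((1,0),(1-b,b)\big)=\ln2+\tfrac12\big[(1-b)\ln(1-b)-(2-b)\ln(2-b)\big].$$
Let $w_T\in(0,1)$ be the unique solution of $(1+w)^T=2(1-w)^{T-1}$, and let $x_T=2Tw_T/(1+w_T)$. The proof shows that $w_T<x_T<1$. Put
$$J_T(x)=\begin{cases}j(x),&0\le x\le w_T,\\ j(w_T)+j'(w_T)(x-w_T),&w_T\le x\le x_T,\\ \phi(x/T),&x_T\le x\le1.\end{cases}$$

**Theorem 3 (Exact error for the Jensen–Shannon divergence).**
$$W^O_{\rm JS}(\varepsilon)=T\max\{x\in[0,1]:J_T(x)\le\varepsilon\}\;\asymp\;\min\{\sqrt\varepsilon\,T+\varepsilon T^2,\;T\}.$$
For $\varepsilon<\ln2$, the equality $W^O_{\rm JS}(\varepsilon)=W^I_{\rm JS}(\varepsilon)$ holds if and only if $\varepsilon\le j(w_T)$. As $T\to\infty$,
$$j(w_T)\sim\frac{(\ln2)^2}{8T^2},\qquad \sup_{\varepsilon>0}\frac{W^O_{\rm JS}(\varepsilon)}{W^I_{\rm JS}(\varepsilon)}\sim\sqrt{\frac T{\ln2}} .$$

Under GAIL's own divergence, the two worst cases therefore differ by a factor of order at most $\sqrt T$, compared with $T$ under total variation.

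### 3.3 Arbitrary Learners with Finitely Many Demonstrations

We now ask whether *any* learner can avoid the quadratic term without seeing the layer. This section uses the usual tabular model:

- $S$ and $A$ are finite. The demonstrator is Markov, and may be stochastic and stage-dependent.
- The layer satisfies $g_t(s,a)=a$ whenever $\rho_t^D(s,a)>0$.
- A learner receives the environment and $N\ge1$ independent demonstrations, and outputs a policy $\hat\pi$. An end-to-end learner also receives $g$, and a test-time-only learner does not. In both cases $g\circ\hat\pi$ is deployed.
- The error is $L(\pi)=\sum_tD_{\rm TV}(\rho_t^\pi,\rho_t^D)$. This is the largest value of $|v^\pi-v^D|$ over stage-dependent costs in $[0,1]$.

Let $R^I$ and $R^O$ be the infimum, over learners of the respective type, of the supremum over instances of $\mathbb E\,L(g\circ\hat\pi)$.

**Theorem 4 (Minimax rates with and without the layer).** For $|S|,|A|\ge3$,
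$$R^I\asymp\min\Big\{T\sqrt{\tfrac{|S||A|}N},\;T\Big\},\qquad R^O\asymp\min\Big\{T\sqrt{\tfrac{|S||A|}N}+\frac{|S|T^2}N,\;T\Big\}.$$

Reaching error $\delta T$, for small $\delta$, thus takes order $|S||A|/\delta^2$ demonstrations with the layer, and order $|S||A|/\delta^2+|S|T/\delta$ without it.

The second rate is attained by BC. At each pair $(t,s)$ seen in the data, BC plays the empirical action distribution. Elsewhere it may act arbitrarily.

**Proposition 1 (Behavior cloning without logarithms).** Let $\hat\pi$ be BC and $\pi^O=g\circ\hat\pi$. Then
$$\mathbb E\,L(\pi^O)\le T\sqrt{|S||A|/N}+9|S|T^2/N .$$
For fixed costs $c_t\in[0,1]$, with $C=\sum_tc_t(s_t,a_t)$, we also have
$$|\mathbb E\,v^O-v^D|\le\frac{9|S|T^2}N,\qquad \mathbb E|v^O-v^D|\le2\sqrt{\frac{{\rm Var}_D(C)}N}+\frac{9|S|T^2}N .$$

BC does not use the dynamics. So when the layer is withheld, even a perfect simulator cannot improve the minimax rate. For the identity layer, the bound on $|\mathbb E\,v^O-v^D|$ matches the lower bound of Rajaraman et al. (2020).

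## 4 Conclusion

We computed the worst-case error of a test-time-only safety layer for every $f$-divergence, and its minimax rate over all tabular learners. The quadratic term is unavoidable for every learner that lacks the layer. Whether it dominates depends on the divergence and on the amount of data.

The results have three limitations. First, the exact lower bounds in Thms. 2 and 3 use imitators with memory; for basic instances we prove them up to a factor $6$, for $\eta=0$. Second, Thm. 4 allows stage-dependent demonstrators, and the rates for stationary ones may be smaller. Third, we do not require the demonstrator to minimize the cost. It does so in the examples for Thm. 1 and for the term $|S|T^2/N$, but not in those for the square-root terms.

# Appendix

## A Proofs with Remarks

### A.1 Preparations

**Lemma 1.** For every measurable $E\subset S\times A$,
$$\rho^O(E)\ge\big(\rho^U(E\setminus B)-(T-1)\rho^U(B)\big)_+ .$$

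*Proof.* Couple the state-action sequences $X^U$ and $X^O$ so that they agree until $X^U$ first enters $B$. Then, on every path,
$$\sum_t\mathbf 1[X_t^O\in E]\ \ge\ \sum_t\mathbf 1[X_t^U\in E\setminus B]-(T-1)\sum_t\mathbf 1[X_t^U\in B].$$
Indeed, if $X^U$ never enters $B$, the two sides are equal. Otherwise the first sum on the right is at most $T-1$, so the right side is nonpositive. Take expectations and divide by $T$. ∎

We combine the lemma with
$$|v^O-v^D|\le T\sup_E\big(\rho^D(E)-\rho^O(E)\big).\tag{1}$$

For the lower bounds we need that, for $m\in[0,1]$,
$$\sum_{t=0}^{T-1}\big(1-(1-m)^t\big)\ge\frac T2\big(1-(1-m)^{T-1}\big)\ge\frac T4\min\{1,(T-1)m\}.\tag{2}$$
The first step holds because the summands form a concave sequence starting at $0$. The second uses $1-e^{-y}\ge\frac12\min\{1,y\}$.

### A.2 Proof of Theorem 1

**Lower bound part.** We shorten the side-strip example of Geiger and Straehle. The states are *start*, *road* and *strip*, and the last two are absorbing. At the initial state *start*, the actions *keep* and *risk* lead to *road*, while *exit* leads to *strip*. The layer blocks only (*start*, *risk*), and replaces that action by *exit*.

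At *start*, the demonstrator plays *risk* with probability $y=\min\{1,\eta T\}$, and $\pi^U$ does so with probability $z=\min\{1,(\varepsilon+\eta)T\}$. In all other cases both play *keep*. Then
$$\rho^D(B)=y/T\le\eta,\qquad D_{\rm TV}(\rho^D,\rho^U)=(z-y)/T\le\varepsilon.$$

Let the cost be $1$ at *strip* and at (*start*, *exit*), and $0$ elsewhere. Then $v^D=0$ and $v^O=zT$. Charging only *strip* gives a basic instance with $v^O=z(T-1)$.

**Upper bound part.** We have $\rho^U(B)\le\eta+\varepsilon$. By Lemma 1,
$$\rho^D(E)-\rho^O(E)\le\rho^D(B)+\big[\rho^D(E\setminus B)-\rho^U(E\setminus B)\big]+(T-1)\rho^U(B)\le T(\eta+\varepsilon).$$
The left side is also at most $1$. Now apply (1). ∎

**Remark 2 (Blocked actions as unsafe actions).** In all our examples one can add a crash state, reached from blocked pairs by a move of other agents that is possible but has probability zero. No trajectory law changes. Before the last stage, blocked actions are then unsafe in the worst-case sense of Geiger and Straehle.

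### A.3 Proof of Theorem 2

**Lower bound part.** Fix a feasible pair $(p,q)$. Take one state and actions $1,2,3,4$. The layer blocks $3$ and replaces it by $4$. The cost is $1$ on $\{2,4\}$ and $0$ on $\{1,3\}$. The demonstrator draws its actions i.i.d. from $p$, so $v^D=Tp_2$.

Let $k=\min\{q_3,q_1/(T-1)\}$. The imitator $\pi^U$ generates the following sequences.

| Action sequence | Probability |
|---|---|
| $(3,1,\dots,1)$ | $Tk$ |
| $(1,\dots,1)$ | $q_1-(T-1)k$ |
| $(2,\dots,2)$ | $q_2$ |
| $(3,\dots,3)$ | $q_3-k$ |

These probabilities are nonnegative and sum to $1$, and they give $\rho^U=q$. After any history containing $4$, let $\pi^U$ play $4$.

Under the layer, the first and last rows become $(4,\dots,4)$. Only the second row then has cost $0$, and the others have cost $T$. The second row has probability $(q_1-(T-1)q_3)_+$. Hence $v^O-v^D=TG(p,q)$.

**Upper bound part.** Given an instance and a set $E$, let $p$ and $q$ be the masses that $\rho^D$ and $\rho^U$ give to the partition $(E\setminus B,\ (E\cup B)^c,\ B)$. By the data processing inequality, $(p,q)$ is feasible. Since $\rho^D(E)\le p_1+p_3$, Lemma 1 gives $\rho^D(E)-\rho^O(E)\le G(p,q)$. Apply (1).

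**Basic instances.** From here through Section A.5, let $p_3=0$, $b=q_3$ and $\Delta=D_{\rm TV}(p,q)$. Then
$$b\le\Delta,\qquad G(p,q)=p_1-q_1+\min\{q_1,(T-1)b\}\le\Delta+\min\{1,(T-1)b\}.\tag{3}$$
We build one basic instance for each term on the right.

In the first, the layer is the identity. The initial action, drawn from $p$ or $q$, selects one of three absorbing states, where both agents play the same fixed action. The divergence is $D_f(p,q)$. Charging the states $i$ with $q_i>p_i$ gives error $e_1=(T-1)\Delta\ge T\Delta/2$.

In the second, the agents begin at *road*. The actions *keep* and *risk* stay there, and *exit* leads to the absorbing state *strip*, the only state with cost $1$. The layer replaces *risk* by *exit*. The demonstrator always plays *keep*. At each stage, $\pi^U$ plays *risk* with probability $b$ and *keep* otherwise. The divergence is $D_f((1,0),(1-b,b))\le D_f(p,q)$. By (2), the error is $e_2\ge\frac T4\min\{1,(T-1)b\}$.

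By (3), $TG(p,q)\le2e_1+4e_2\le6\max\{e_1,e_2\}$. ∎

### A.4 Proof of Corollary 1

**(a)** Feasibility forces $b=0$, so $G\le\Delta\le\alpha_f(\varepsilon)$. Remark 1 gives the reverse inequality.

**(b)** Let $\psi(u)=\inf\{D_f(P,Q):D_{\rm TV}(P,Q)\ge u\}$. Both divergences are affine under mixtures of pairs on disjoint spaces, so $\psi$ is convex. Since $f'(1)=0$,
$$0\le\psi(u)\le\tfrac12\big(f(1+2u)+f(1-2u)\big)=o(u).$$
Hence $\psi$ is $\kappa/(2T)$-Lipschitz on some interval $[0,u_0]$ with $u_0>0$.

A feasible pair has $\kappa b\le\varepsilon$. If $\Delta>0$, let $E=\{i:q_i<p_i\}$. Data processing and convexity give
$$\varepsilon\ge p(E)\,f\big(1-\Delta/p(E)\big)\ge f(1-\Delta).$$
So for small $\varepsilon$, every feasible pair satisfies $x:=\Delta+(T-1)b\le u_0$. By (3), it suffices to show $x\le\alpha_f(\varepsilon)$. This is clear if $b=0$.

If $b>0$, move the mass $q_3$ to the coordinates in $E$, without exceeding $p$ there. This is possible because $b\le\Delta$. The total variation becomes $\Delta-b$. The divergence drops by at least $\kappa b$, since $f$ is nonincreasing on $[0,1]$. As $x-(\Delta-b)=Tb$, we obtain
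$$\varepsilon\ge\psi(\Delta-b)+\kappa b\ge\psi(x)+\kappa b/2>\psi(x).$$
Therefore $x\le\alpha_f(\varepsilon)$.

**(c)** Let $\lambda=f'(1+)-f'(1-)>0$. Bounding $f$ below by its one-sided tangents at $1$ gives $D_f\ge\lambda D_{\rm TV}$. Hence $W_f^I(\varepsilon)\le T\varepsilon/\lambda$.

Let $\Lambda=2f(1/2)+\kappa$ and $b=\varepsilon/\Lambda$, and suppose $b\le1/T$. The pair $(1,0,0),(1-b,0,b)$ has divergence $f(1-b)+\kappa b\le\varepsilon$, and $G=Tb$. Hence $W_f^O(\varepsilon)\ge T^2\varepsilon/\Lambda$, and we can take $c_f=\lambda/\Lambda$. ∎

### A.5 Proof of Theorem 3

We show that $J_T(x)$ is the least JS divergence of a pair with $p_3=0$ and $G=x$.

*Preparation: a tangent inequality.* Put $m_i=(p_i+q_i)/2$ and $u_i=|p_i-q_i|/(2m_i)$, omitting coordinates with $m_i=0$. Then
$$D_{\rm JS}(p,q)=\sum_im_i\,j(u_i),\qquad\Delta=\sum_im_iu_i.$$
The function $j$ is strictly convex, with $j'(w)=\frac12\ln\frac{1+w}{1-w}$. Its tangent at $w$ takes the value $\ln(1+w)$ at $1$, whereas $j(1)=\ln2$. If $b>0$, then $m_3=b/2$ and $u_3=1$. So for $w\in(0,1)$, with $\ell(w)=\frac12\ln\frac2{1+w}$,
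$$D_{\rm JS}(p,q)\ge j(w)+j'(w)(\Delta-w)+\ell(w)\,b.\tag{4}$$
Equality holds if $u_i=w$ for each $i\in\{1,2\}$ with $m_i>0$.

The equation defining $w_T$ is $\ell(w)=(T-1)j'(w)$. Its left side decreases from a positive value, and its right side increases from $0$. At $w=1/(2T-1)$ the right side is larger, because $(T/(T-1))^{T-1}\ge2$. So $w_T$ is unique and $w_T<1/(2T-1)$. This gives $w_T<x_T<1$.

**Lower bound part.** With $b_w=2w/(1+w)$, consider the pairs
$$\Gamma_0(w)=\Big(\big(\tfrac{1+w}2,\tfrac{1-w}2,0\big),\big(\tfrac{1-w}2,\tfrac{1+w}2,0\big)\Big),\qquad \Gamma_1(w)=\big((1,0,0),(1-b_w,0,b_w)\big).$$
The first has $G=w$ and divergence $j(w)$. For $b_w\le1/T$, the second has $G=Tb_w$ and divergence $\phi(b_w)$. These attain the first and third pieces of $J_T$.

Every convex combination of $\Gamma_0(w_T)$ and $\Gamma_1(w_T)$ gives equality in (4) at $w=w_T$. It also satisfies $\Delta=p_1-q_1$ and $q_1\ge(T-1)b$. So $G=\Delta+(T-1)b$, and the divergence is $j(w_T)+j'(w_T)(G-w_T)$. Along these combinations, $G$ runs from $w_T$ to $x_T$. This attains the middle piece and shows that $J_T$ is continuous. It is also strictly increasing, since each piece is.

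**Upper bound part.** Let $G(p,q)=x\in(0,1]$. By (3), $\Delta+(T-1)b\ge x$.

If $x\le x_T$, take $w=\min\{x,w_T\}$. Then $\ell(w)\ge(T-1)j'(w)$, and (4) gives
$$D_{\rm JS}(p,q)\ge j(w)+j'(w)(x-w)=J_T(x).$$

If $x\ge x_T$, take $w\ge w_T$ with $b_w=x/T$. Omitting the argument $w$, we now have $j'\ge(j'+\ell)/T$. Since $\Delta\ge b$,
$$j'\Delta+\ell b=(j'+\ell)b+j'(\Delta-b)\ge(j'+\ell)\frac{\Delta+(T-1)b}T\ge(j'+\ell)b_w.$$
So the right side of (4) is at least its value at $\Gamma_1(w)$, where (4) is an equality. That value is $\phi(x/T)=J_T(x)$. Theorem 2 now gives the exact formula.

*Threshold.* Jensen's inequality gives $D_{\rm JS}\ge j(D_{\rm TV})$, with equality at $\Gamma_0$. So $\alpha_{\rm JS}=j^{-1}$ on $[0,\ln2]$, as is known (Gilardoni, 2006; Sason, 2015).

It remains to check that $J_T<j$ on $(w_T,1]$. On the middle piece this is strict convexity. On the last piece, with $b_w=x/T$,
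$$J_T'(x)=\frac{j'(w)+\ell(w)}T\le j'(w)\le j'(x),$$
so the strict inequality persists. Finally, $w_T\to0$ and the defining equation give $w_T\sim\ln2/(2T)$, while $j(w)\sim w^2/2$ as $w\to0$.

*Order and largest ratio.* For $\varepsilon\ge\ln2$, both worst cases equal $T$. Let $0<\varepsilon<\ln2$ and $\alpha=j^{-1}(\varepsilon)$. Feasible pairs have $\Delta\le\alpha$ and $b\le2\varepsilon/\ln2$. So
$$W^O_{\rm JS}(\varepsilon)\le T\min\{1,\ \alpha+2T\varepsilon/\ln2\}.\tag{5}$$
We have $u^2/2\le j(u)\le u^2$ and $\phi(b)\le b$. The stated order follows from (5) and the pairs $\Gamma_0,\Gamma_1$.

By (5), the ratio $W^O_{\rm JS}/W^I_{\rm JS}$ is at most
$$\min\Big\{\frac1\alpha,\ 1+\frac{2Tj(\alpha)}{\alpha\ln2}\Big\}.$$
Use the first term when $\alpha\ge\sqrt{\ln2/T}$ and the second otherwise. Both are then at most $(1+o(1))\sqrt{T/\ln2}$. Conversely, at $\varepsilon=\phi(1/T)\sim\ln2/(2T)$ we have $W^O_{\rm JS}=T$ and $\alpha\sim\sqrt{\ln2/T}$. ∎

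### A.6 Proof of Proposition 1

*An auxiliary policy.* Let $d_t$ be the demonstrator's state law at stage $t$, and let $N_t(s)$ count the demonstrations with $s_t=s$. Call $(t,s)$ *heavy* if $d_t(s)\ge4/N$. Call it *covered* if it is heavy and $N_t(s)\ge Nd_t(s)/2$.

Let $\tilde\pi$ equal $\hat\pi$ on covered pairs and $\pi^D$ elsewhere. Write $\tilde d_t$, $\tilde\rho_t$ and $\tilde v$ for its state laws, state-action laws and total cost. These are functions of the data.

*Bias and variance.* Fix any costs $c_t$, with sum $C$ along a trajectory. Let $Q_t$ be the demonstrator's action-value function, and let $\sigma_t^2(s)={\rm Var}_{a\sim\pi_t^D(\cdot|s)}Q_t(s,a)$. Telescoping the demonstrator's value function along a rollout of $\tilde\pi$ gives the performance difference identity (Kakade and Langford, 2002):
$$\tilde v-v^D=\sum_t\xi_t,\qquad \xi_t=\sum_s\tilde d_t(s)\sum_a\big(\tilde\pi_t(a|s)-\pi_t^D(a|s)\big)Q_t(s,a).$$

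Let $\mathcal F_t$ be generated by the demonstrations up to and including their stage-$t$ states. It determines $\tilde d_t$, $N_t$ and $\xi_1,\dots,\xi_{t-1}$. Given $\mathcal F_t$, the stage-$t$ actions are independent draws from $\pi_t^D$. Therefore
$$\mathbb E[\xi_t|\mathcal F_t]=0,\qquad \mathbb E[\xi_t^2|\mathcal F_t]=\sum_{s:\,(t,s)\text{ covered}}\frac{\tilde d_t(s)^2\sigma_t^2(s)}{N_t(s)}.$$
It follows that $\mathbb E\tilde v=v^D$, and
$${\rm Var}(\tilde v)\le\frac2N\sum_{(t,s)\text{ heavy}}\frac{\mathbb E[\tilde d_t(s)^2]}{d_t(s)}\,\sigma_t^2(s).\tag{6}$$
We also have
$$\sum_{t,s}d_t(s)\sigma_t^2(s)\le{\rm Var}_D(C),\tag{7}$$
because the left side sums the variances of those increments of the Doob martingale of $C$ that reveal an action.

*The variance bound controls its own coefficients.* We claim that
$$\mathbb E[\tilde d_t(s)^2]\le2d_t(s)^2\quad\text{for every heavy }(t,s).\tag{8}$$
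For $t=1$ this holds because $\tilde d_1=d_1$. Suppose it holds before stage $t$, and take $C=\mathbf 1[s_t=s]$. Then $\tilde v=\tilde d_t(s)$, and $\sigma_k^2=0$ for $k\ge t$. So (6), (7) and the induction hypothesis give
$${\rm Var}(\tilde d_t(s))\le4d_t(s)/N\le d_t(s)^2.$$
Since $\mathbb E\tilde d_t(s)=d_t(s)$, this proves (8). Substituting (8) into (6) gives, for all costs,
$${\rm Var}(\tilde v)\le4\,{\rm Var}_D(C)/N.\tag{9}$$
Apply (9) to each $C=\mathbf 1[(s_t,a_t)=(s,a)]$. By Cauchy–Schwarz,
$$\mathbb E\,D_{\rm TV}(\tilde\rho_t,\rho_t^D)\le\sum_{s,a}\sqrt{\rho_t^D(s,a)/N}\le\sqrt{|S||A|/N}.\tag{10}$$

*Return to the deployed policy.* On covered pairs, BC proposes only demonstrated actions, which the layer leaves unchanged. So $\pi^O$ and $\tilde\pi$ can be coupled until the first uncovered pair. For every $t$, this gives
$$D_{\rm TV}(\rho_t^O,\tilde\rho_t)\le r:=\sum_{(k,s)\text{ uncovered}}\tilde d_k(s).$$

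A pair that is not heavy contributes $d_k(s)<4/N$ to $\mathbb Er$. A heavy pair is uncovered with probability at most $e^{-Nd_k(s)/8}$, by the Chernoff bound. By Cauchy–Schwarz and (8), it contributes at most
$$\sqrt2\,d_k(s)\,e^{-Nd_k(s)/16}\le\frac{16\sqrt2}{eN}<\frac9N.$$
Hence $\mathbb Er\le9|S|T/N$.

Finally, $L(\pi^O)\le L(\tilde\pi)+Tr$ and $|v^O-\tilde v|\le Tr$. The three claims follow from (10), from $\mathbb E\tilde v=v^D$, and from (9), respectively. ∎

### A.7 Proof of Theorem 4

**Lower bound part, square-root term (both types of learner).** We use Assouad's method (Tsybakov, 2009). Let the layer be the identity, and let the states be i.i.d. uniform regardless of the actions. Form $k=\lfloor|A|/2\rfloor$ disjoint pairs of actions. Put $M=|S|k$ and $\gamma=\min\{\frac12,\sqrt{M/(8N)}\}$.

For each stage, state and action pair, draw an independent uniform sign $\omega$. The demonstrator plays the two actions of that pair with probabilities $(1\pm\gamma\omega)/(2k)$.

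Two data laws that differ in one sign have Kullback–Leibler divergence
$$\frac{N\gamma}M\ln\frac{1+\gamma}{1-\gamma}\le\frac{4N\gamma^2}M\le\frac12.$$
By Pinsker's inequality, their total variation distance is at most $\frac12$.

For any output policy, consider the contribution to $L$ of the two coordinates belonging to this sign. Its values under the two signs sum to at least $\gamma/M$. So its expectation, averaged over the sign, is at least $\gamma/(4M)$. Summing over the $TM$ signs gives $R^I,R^O\ge T\gamma/4$.

**Lower bound part, quadratic term (test-time-only learners).** Let $k=\min\{|S|-2,N+1\}$. Let $\zeta$ give mass $1/(N+1)$ to each of $k$ states, and the remaining mass to one further state. Another state, *strip*, is absorbing. The initial law is $\zeta$. Outside *strip*, actions $0$ and $1$ redraw the state from $\zeta$, and all other actions lead to *strip*.

Draw independent uniform bits $\theta_t(s)$. The demonstrator plays $\theta_t(s)$, and the layer replaces $1-\theta_t(s)$ by action $2$. The environment does not depend on $\theta$, so knowing it reveals nothing about the layer.

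Generate the deployed rollout from i.i.d. $Z_1,\dots,Z_T\sim\zeta$, with $s_t=Z_t$ until *strip* is reached. Consider the events that $Z_t$ occurs in no demonstration at stage $t$. Over the joint draw of data and rollout, they are independent, with common probability
$$m\ge\frac k{N+1}\Big(1-\frac1{N+1}\Big)^N\ge\frac1e\min\Big\{1,\frac{|S|}{6N}\Big\}.$$

Let $\tau$ be the first stage at which such an event occurs. The data, the learned policy, and the rollout up to the proposal at stage $\tau$ depend on $\theta$ only through demonstrated pairs $(t,s)$. So $\theta_\tau(Z_\tau)$ is conditionally uniform. With conditional probability at least $\frac12$, the rollout is therefore at *strip* from stage $\tau+1$ on. Thus
$$P(s_t=\textit{strip})\ge\tfrac12\big(1-(1-m)^{t-1}\big).$$

The demonstrator never visits *strip*. By (2), $R^O\ge\frac T8\min\{1,(T-1)m\}$, which is at least a universal constant times $\min\{T,|S|T^2/N\}$. The larger of the two lower bounds has the claimed order.

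**Upper bound part.** We always have $L\le T$, and Prop. 1 bounds $R^O$.

For $R^I$ we use the standard minimum-distance learner. Let $\hat\rho_t$ be the empirical law of $(s_t,a_t)$. Choose a Markov policy $\hat\pi$ minimizing $\sum_tD_{\rm TV}(\rho_t^{g\circ\hat\pi},\hat\rho_t)$; it exists by compactness. The demonstrator is a candidate, and the layer does not change its trajectory law. By the triangle inequality,
$$\mathbb E\,L(g\circ\hat\pi)\le2\sum_t\mathbb E\,D_{\rm TV}(\hat\rho_t,\rho_t^D)\le\sum_{t,s,a}\sqrt{\rho_t^D(s,a)/N}\le T\sqrt{|S||A|/N}.\qquad∎$$
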